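# When is kernel smoothing minimax for a Cox process with known K-function?

Claude

*Autonomous unpublished manuscript*

AMS subject classification: primary 62G05, 62C20; secondary 60G55, 62M20.

Key words and phrases: Cox process, Intensity estimation, Kernel estimators, Least favorable prior, Minimax risk, Pair correlation function, Wiener filter

## Summary

The mean squared error of a kernel estimate of the intensity of a stationary Cox process depends only on the mean intensity and the pair correlation function $g$. Diggle and Marron used this fact to identify cross-validation with an empirical Bayes method. This paper determines when any estimator, linear or not, can do better with the same information. The process is observed on $\mathbb R^d$, and its mean intensity tends to infinity with $g$ fixed. It is assumed that $g-1$ is Hölder continuous and of short range, and that $g$ belongs to some intensity process which is bounded away from zero. The best kernel estimator is then asymptotically minimax, over all stationary Cox processes with pair correlation $g$, if and only if one of two conditions holds. Either $g$ is compatible with intensities whose harmonic mean is arbitrarily close to their arithmetic mean, or the optimal kernel concentrates at the origin. The first condition covers the usual Neyman–Scott, shot noise and log Gaussian pair correlation functions. When both fail, an explicit nonlinear estimator removes a fixed fraction of the error for every process in the class, along a sequence of mean intensities. That fraction is limited by the harmonic mean. The estimators are defined in Section 1 and the characterization is stated in Section 2. Section 3 applies it to standard models, and Section 4 constructs the improved estimator. Section 5 shows that without the lower bound on the intensity, kernel smoothing can miss even the minimax rate.

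## 1. The Estimators

Let $\{\Lambda(x):x\in\mathbb R^d\}$ be a stationary, measurable, nonnegative process with

$$E\Lambda(0)=1,\qquad E[\Lambda(0)\Lambda(x)]=g(x)=1+c(x).$$

The data form a Cox process $N$ which, given $\Lambda$, is Poisson with intensity $\mu\Lambda$. Thus $g$ is the pair correlation function, and $K(t)=\int_{|x|\le t}g$ is Ripley's K-function. An estimator $T=T(N)$ of $\Lambda(0)$ is judged by $E[T-\Lambda(0)]^2$. We let $\mu\to\infty$ with $g$ fixed. This is the asymptotic scheme of Diggle and Marron (1987, Section 3), where $g$ is called $\upsilon_0$.

Assume throughout that $c\not\equiv0$ and that, for some $\alpha\in(0,1)$,

$$c(0)-c(x)=O(|x|^\alpha)\ \ (x\to0),\qquad c(x)=O(|x|^{-d-\alpha})\ \ (|x|\to\infty).\tag{1.1}$$

A hat denotes the Fourier transform, and $\|\cdot\|$ is the $L^2$ norm. Integrals and norms in the frequency $\omega$ are taken with respect to $d\omega/(2\pi)^d$. By (1.1), the spectral density $S=\hat c$ is bounded and Hölder of order $\alpha$, and $\int_{|\omega|>r}S=O(r^{-\alpha})$.

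Let $\delta$ be even, bounded and compactly supported, with $\int\delta=1$. The bandwidth is absorbed into $\delta$, and negative values are allowed. The kernel estimator $T_\delta=\mu^{-1}\int\delta(y)N(dy)$ has mean squared error

$$MSE_\mu(\delta)=\int\{(1-\hat\delta)^2S+\mu^{-1}\hat\delta^2\}.\tag{1.2}$$

This is Lemma 3.2 of Diggle and Marron (1987) in Fourier form. Their bandwidth selector, which they show to be the same as cross-validation, minimizes an estimate of it. Completing the square gives $MSE_\mu(\delta)=L_\mu+\int(S+\mu^{-1})(\hat\delta-\hat k_\mu)^2$, where

$$\hat k_\mu=\frac{\mu S}{1+\mu S},\qquad L_\mu=\int\frac S{1+\mu S}=\frac{k_\mu(0)}\mu.\tag{1.3}$$

Put $\Delta(x)=\prod_i(1-|x_i|)_+$. Add to $k_\mu(x)\Delta(x/r)$ the multiple of $\Delta(x/r)$ that makes the integral one. The resulting kernels satisfy $0\le\hat\delta\le2$, and tend to $k_\mu$ in $L^2$ as $r\to\infty$. Hence $L_\mu$ is the infimum of (1.2) over all kernels and bandwidths. For $\mu\ge1$,

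$$C^{-1}\mu^{-1}\le L_\mu\le C\mu^{-\alpha/(\alpha+d)},\qquad \|k_\mu\|^2\le k_\mu(0).\tag{1.4}$$

Here and below, $C$ denotes constants that do not depend on $\mu$.

Very different point processes can share a K-function (Baddeley and Silverman 1984). Let $\mathcal P(g)$ be the class of all processes $\Lambda$ as above with the given $g$, and suppose it is nonempty. The smallest error that can be guaranteed from knowledge of $\mu$ and $g$ is

$$R_\mu=\inf_T\ \sup_{\Lambda\in\mathcal P(g)}E[T-\Lambda(0)]^2,$$

where $T$ ranges over all estimators. Clearly $R_\mu\le L_\mu$. The question is whether $R_\mu/L_\mu\to1$. If so, location dependent bandwidths, thresholding and model based prediction can gain a fixed fraction only by using information that the K-function does not contain.

The linear theory (1.3) is classical; see Grandell (1976), Clevenson and Zidek (1977) and, for densities, Whittle (1958). Bandwidth choice under the Cox model is developed by Diggle (1985), Berman and Diggle (1989) and Zhang and Kou (2010). Diggle, Moraga, Rowlingson and Taylor (2013) compare it with prediction under a log Gaussian model. None of these results bounds $R_\mu$ from below.

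For a signal in additive Gaussian white noise the answer is immediate, because the Gaussian process with the given covariance is least favorable (see Kassam and Poor 1985). For Poisson data, the closest results known to me are the theorems of Pinsker type for ellipsoids of functions (Pinsker 1980, Efromovich and Pinsker 1982, Kutoyants 1998). There the least favorable prior may be taken to be a small perturbation of a fixed function. Here the covariance is prescribed and is not small. The intensity must reproduce it exactly while staying nonnegative, and its own fluctuations determine the noise level.

## 2. The Characterization

Three definitions are needed.

Call $g$ *interior* if some member of $\mathcal P(g)$ is bounded below by a positive constant. If $1+\theta c$ belongs to a process $\Lambda$ and $0<t<1$, then $1+t^2\theta c$ belongs to $1-t+t\Lambda$. So among the realizable functions $1+\theta c$, $\theta>0$, only the one with the largest $\theta$ can fail to be interior.

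Next, define the largest harmonic mean that is compatible with $g$,

$$H(g)=\sup_{\Lambda\in\mathcal P(g)}\frac1{E[1/\Lambda(0)]}.\tag{2.1}$$

By Jensen's inequality $H(g)\le1$, and $H(g)>0$ if $g$ is interior.

Finally, call $g$ *localized* if, as $\mu\to\infty$,

$$\int_{|x|>r}k_\mu(x)^2dx=o(k_\mu(0))\quad\text{for every }r>0.\tag{2.2}$$

An equivalent condition is

$$\|\hat k_\mu(\cdot+u)-\hat k_\mu\|^2=o(k_\mu(0))\quad\text{for every }u\in\mathbb R^d.\tag{2.3}$$

Indeed, the left side of (2.3) equals $\int|e^{iu\cdot x}-1|^2k_\mu(x)^2dx$. Splitting this integral at $|x|=r$ and using (1.4) gives one implication. Averaging over a Gaussian $u$ gives the other.

**Theorem 2.1:** *Suppose that $g$ satisfies (1.1) and is interior. Then, as $\mu\to\infty$,*

(a) $\liminf R_\mu/L_\mu\ge H(g)$;

(b) *$R_\mu/L_\mu\to1$ if and only if $H(g)=1$ or $g$ is localized.*

The work is contained in three lemmas. Write $B_\mu(\Lambda)=E\{\Lambda(0)-E[\Lambda(0)\mid N]\}^2$ for the Bayes risk, and put

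$$\kappa(g)=\inf_{\Lambda\in\mathcal P(g)}E|\Lambda(0)-1|.$$

**Lemma 2.2:** *Assume (1.1). Let $\Lambda_1\in\mathcal P(g)$ be bounded below by a positive constant, and let $\varepsilon>0$. There are processes $\Lambda^{(\mu)}\in\mathcal P(g)$, ergodic if $\Lambda_1$ is, such that*

$$\liminf\frac{B_\mu(\Lambda^{(\mu)})}{L_\mu}\ge\frac{1-\varepsilon}{E[1/\Lambda_1(0)]}.$$

*If $g$ is localized, they can be chosen so that this lower limit is at least $1-\varepsilon$.*

**Lemma 2.3:** *Assume (1.1). If $\kappa(g)>0$ and $g$ is not localized, then $\liminf R_\mu/L_\mu<1$.*

**Lemma 2.4:** *Let $g$ be interior.*

(a) *The supremum (2.1) is unchanged if it is restricted to processes bounded below by positive constants.*

(b) *If $H(g)<1$, then $\kappa(g)>0$.*

(c) *If $g(x)<1$ for some $x$, then $H(g)<1$.*

The proofs of these lemmas are in the appendix.

**Proof of Theorem 2.1:** For every $\Lambda\in\mathcal P(g)$ we have $B_\mu(\Lambda)\le R_\mu\le L_\mu$. Part (a) therefore follows from Lemmas 2.2 and 2.4(a). Sufficiency in (b) follows from (a) and the last statement of Lemma 2.2. Necessity follows from Lemmas 2.4(b) and 2.3. ∎

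The two conditions have a simple meaning. Poisson noise has variance proportional to $\Lambda$, and a kernel estimator ignores this. When $H(g)=1$, the covariance can be carried by rare high peaks, so the noise level is nearly constant elsewhere. When $g$ is localized, the noise level is nearly constant over the range of the kernel. The fine structure of $\Lambda$ can then be given a variance proportional to that level, so that the same kernel is best everywhere. The latter mechanism is a spatial counterpart of the conjugacy of the gamma and Poisson distributions (Diaconis and Ylvisaker 1979).

## 3. Consequences for Intensity Estimation

The linear Cox process of Diggle (1985) has covariance proportional to $h*\tilde h$, where $h\ge0$ and $\tilde h(x)=h(-x)$. The following result also allows the shape $h$ to be random, as in the shot noise processes of Møller (2003).

**Corollary 3.1:** *Assume (1.1), and suppose that $c=\int h*\tilde h\,\pi(dh)$ for a measure $\pi$ on nonnegative, nonzero, integrable functions. Then $R_\mu/L_\mu\to1$. This remains true if $\mathcal P(g)$ is restricted to ergodic processes.*

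**Proof:** Fix $\varepsilon\in(0,1)$, and put $a(h)=c(0)\int h/(\varepsilon\int h^2)$. Let $(y_i,h_i)$ be a Poisson process with intensity $dy\,\pi(dh)/a(h)^2$. The sum $\sum_ia(h_i)h_i(x-y_i)$ is ergodic, with mean $\varepsilon$ and covariance $c$. Adding $1-\varepsilon$ gives an ergodic $\Lambda_1\in\mathcal P(g)$ with $\Lambda_1\ge1-\varepsilon$. Now apply Lemma 2.2. ∎

This covers the pair correlation functions of the Thomas and Matérn cluster processes. It also covers those of the log Gaussian Cox processes (Møller, Syversveen and Waagepetersen 1998) whose Gaussian field has a Matérn or powered exponential covariance $\Sigma$. Such a $\Sigma$ is a positive mixture of the functions $e^{-s|x|^2}$. Hence so is $c=e^\Sigma-1$, and each $e^{-s|x|^2}$ has the form $h*\tilde h$.

Covariances that take negative values can be handled by localization.

**Corollary 3.2:** *Suppose that $g$ satisfies (1.1) and is interior, and that $S>0$ outside some ball. Then $R_\mu/L_\mu\to1$ if either*

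(a) *$S(\omega+u)/S(\omega)\to1$ as $|\omega|\to\infty$, for every $u$; or*

(b) *outside some ball, $S$ is a nonincreasing function of $|\omega|$.*

**Proof:** In both cases, for every $\varepsilon>0$ and $u$,

$$\int|\hat k_\mu(\cdot+u)-\hat k_\mu|\le\varepsilon k_\mu(0)+C_{\varepsilon,u}.$$

Under (a), the integrand is at most $\varepsilon\hat k_\mu$ outside a fixed ball. Under (b), integrate over the level sets of $\hat k_\mu$, which are balls up to a fixed bounded set. Since $k_\mu(0)\to\infty$ by monotone convergence and $0\le\hat k_\mu\le1$, (2.3) follows. ∎

Condition (a) is a version of the one that Stein (2011) associates with the screening effect in kriging.

Theorem 2.1(a) gives a numerical bound that requires nothing beyond (1.1) and a moderate variance. Suppose $c(0)<1/2$. Take $\Omega$ with density proportional to $S$, and an independent uniform phase $\Phi$. The random wave $1+\{2c(0)\}^{1/2}\cos(\Omega\cdot x+\Phi)$ belongs to $\mathcal P(g)$, so $g$ is interior. Computing the harmonic mean of this wave gives

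$$\liminf R_\mu/L_\mu\ge\{1-2c(0)\}^{1/2}.\tag{3.1}$$

These results also measure particular kernels against all estimators. Take $d=1$ and $c(x)=\sigma^2e^{-|x|}$. Corollary 3.1 gives $R_\mu\sim L_\mu\sim\sigma(2\mu)^{-1/2}$. The uniform kernel of Diggle (1985), with half-width $t\to0$, has error $(2\mu t)^{-1}+\sigma^2t/3+o(t)$. At its best bandwidth it therefore exceeds the minimax risk by the asymptotic factor $2/\sqrt3\approx1.155$.

## 4. Improving on the Kernel Estimator

When the kernel extends over regions with different noise levels, residuals from the noisier regions should receive less weight. The difficulty is to do this in a way that helps for every member of $\mathcal P(g)$.

Let $\mu>1$. Assign each point of $N$ independently to a pilot sample $N'$ with probability $\mu^{-1/2}$, and let $N''$ consist of the others. Put $\nu=\mu-\mu^{1/2}$ and $M=N''/\nu$. For an even, bounded, compactly supported probability density $\varphi$, define

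$$b=\varphi*\beta(\mu^{-1/2}\varphi*N'),\qquad \beta(z)=\frac z{1+z}.$$

Thus $b$ is a bounded indicator of the local noise level. The proposed estimator is

$$T_{\delta,s}=(\delta*M)(0)+s\int\delta(y)\{b(0)-b(y)\}\,\{M(dy)-(\delta*M)(y)\,dy\}.\tag{4.1}$$

Replacing it by its conditional expectation given $N$ removes the randomization and does not increase the error.

The correction in (4.1) applies an antisymmetric operator to the residuals. As a result its covariance with the bias vanishes, whatever the law of $\Lambda$. The idea is related to the theorem of Cohen (1966) that an admissible linear smoother must be symmetric with respect to the noise covariance. The resulting bound is nonasymptotic.

**Lemma 4.1:** *If $0\le\hat\delta\le2$, then for every $\Lambda\in\mathcal P(g)$ and every real $s$,*

$$E[T_{\delta,s}-\Lambda(0)]^2\le(1+9s^2)MSE_\nu(\delta)-\frac{2s}\nu\int\delta(x)^2E[\Lambda(0)\{b(0)-b(x)\}]\,dx.$$

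The proof of Lemma 4.1 is in the appendix. Lemma 2.3 is obtained by bounding the last integral from below, uniformly over $\mathcal P(g)$.

For an example, take $d=1$ and

$$c(x)=\tfrac12e^{-|x|}-\tfrac14e^{-|x-1|}-\tfrac14e^{-|x+1|},\qquad S(\omega)=\frac{1-\cos\omega}{1+\omega^2}.$$

Here $c(0)<1/2$, so $g$ is interior. Since $\int c=0$, Lemma 2.4(c) gives $H(g)<1$. Also $k_\mu(0)=O(\mu^{1/2})$. Consider those $\omega\in[\mu^{1/2},2\mu^{1/2}]$ with $\cos\omega\ge0.9$. For large $\mu$ they satisfy $\hat k_\mu(\omega)\le0.1$ and $\hat k_\mu(\omega+\pi)\ge0.3$, so (2.3) fails.

Hence no choice of kernel and bandwidth is asymptotically minimax for this $g$. The limiting efficiency is nevertheless at least $e^{-1/2}$, by (3.1).

## 5. Boundary Cases

On the boundary of the set of realizable pair correlation functions, $g$ can force a rigid shape on the intensity. Let $d=1$, and let $\{z_i\}$ be a stationary renewal process whose gaps are 4 plus a standard exponential variable. Let $g$ be the pair correlation function of

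$$\Lambda(x)=5\sum_i1_{[z_i,z_i+1]}(x).$$

Then $g(x)=5(1-|x|)_+$ for $|x|\le3$. The renewal density converges exponentially fast, so (1.1) holds. Since $g$ has zeros, it is not interior.

**Theorem 5.1:** *For this $g$ and $\mu\ge1$, $R_\mu\le3/\mu$ while $L_\mu\ge C^{-1}\mu^{-1/2}$.*

**Proof:** The spectrum of a renewal process (see Cox and Isham 1980) gives

$$S(\omega)=\frac{20\sin^2(\omega/2)}{\omega^2}\cdot\frac{1-|\phi(\omega)|^2}{|1-\phi(\omega)|^2},\qquad\phi(\omega)=\frac{e^{4i\omega}}{1-i\omega}.$$

The second factor tends to one as $|\omega|\to\infty$. Integrating (1.3) over $\mu^{1/2}\le\omega\le2\mu^{1/2}$ gives the bound on $L_\mu$.

Now let $\Lambda$ be any member of $\mathcal P(g)$. Since $g=0$ on $(1,3)$, almost surely no two points in the support of $\Lambda(x)dx$ are at a distance in $(1,3)$. So $\Lambda$ is a sum of pieces $h_i$, with supports of diameter at most 1 and at least 3 apart. By stationarity, the mean per unit length of $\sum_i\{\int h_i^2-(\int h_i)^2\}$ is

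$$g(0)-\int_{-1}^1g=0.$$

Each term is nonnegative by the Cauchy–Schwarz inequality, so each is zero. Hence $h_i=a_i1_{I_i}$ almost everywhere, for an interval $I_i$ of length one and some $a_i>0$.

The points of $N$ arising from one piece can be recognized from their spacings. If there are $n_i$ of them, estimate $\Lambda$ by $n_i/\mu$ between the first and the last. Estimate it by zero elsewhere. Given $\Lambda$, we have $E(n_i/\mu-a_i)^2=a_i/\mu$, and the expected uncovered length of $I_i$ is at most $2/(\mu a_i)$. The expected integrated squared error on $I_i$ is therefore at most $3a_i/\mu$. The mean of $\sum a_i$ per unit length is one, so stationarity gives $R_\mu\le3/\mu$. ∎

Edge effects in space have been left aside. The lower bounds in Lemma 2.2 hold a fortiori when $N$ is observed only in a window, but the optimal kernel may then be unavailable. The sampling error in estimating $g$ has not been studied here. Nor has the limit of $R_\mu/L_\mu$ been evaluated when both conditions of Theorem 2.1(b) fail.

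## Appendix

**Proof of Lemma 2.4:** Take $\Lambda_*\in\mathcal P(g)$ with $\Lambda_*\ge2a>0$. Then $\Lambda_2=(\Lambda_*-a)/(1-a)$ is at least $a$, has mean one, and has covariance $\theta c$ with $\theta=(1-a)^{-2}>1$.

Given $\Lambda_1\in\mathcal P(g)$ and $s\in(0,1)$, let $\Lambda'$ equal $\Lambda_1$ with probability $1-s$ and $\Lambda_2$ with probability $s$. Put $t=\{1+s(\theta-1)\}^{-1/2}<1$. Then $\Lambda=1-t+t\Lambda'$ belongs to $\mathcal P(g)$ and is at least $1-t$. Moreover

$$E\frac1{\Lambda(0)}\le E\frac1{1-t+t\Lambda_1(0)}+\frac sa.$$

By convexity, the first term on the right is at most $E[1/\Lambda_1(0)]$. Letting $s\to0$ gives (a).

The same term is at most $1+E|\Lambda_1(0)-1|/(1-t)$. So $\kappa(g)=0$ implies $H(g)\ge(1+s/a)^{-1}$ for every $s$, which gives (b).

For (c), suppose that $\Lambda_n\in\mathcal P(g)$ and $E[1/\Lambda_n(0)]\to1$. Then $E[(\Lambda_n(0)-1)^2/\Lambda_n(0)]\to0$, so $\Lambda_n(0)\to1$ in probability. Therefore

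$$g(x)\ge E[\min\{\Lambda_n(0),1\}\min\{\Lambda_n(x),1\}]\to1.\qquad∎$$

The next lemma allows a covariance to be matched exactly, without loss of positivity or ergodicity.

**Lemma A.1:** *Let $S_1$ be continuous, even, nonnegative and integrable. There is a centered stationary process $V$ with spectral density $S_1$ and $|V|\le C_d(\int S_1)^{1/2}$, where $C_d$ depends only on $d$. Given an ergodic stationary system, $V$ can be taken independent of it and jointly ergodic with it.*

**Proof:** Fix a real even Schwartz function $\psi$ with $\|\psi\|=1$ and with $\hat\psi$ supported in the unit ball. For $r>0$, put $S_*(\omega)=\min_{|u|\le1/r}S_1(\omega+u)$. Let $\{x_z\}$ be a uniformly shifted copy of $r\mathbb Z^d$. Take independent frequencies $\Omega_z$ with density proportional to $S_*$, and independent uniform phases $\Phi_z$. Define

$$V_1(x)=\Big(2\int S_*\Big)^{1/2}\sum_z\psi\Big(\frac{x-x_z}r\Big)\cos\{\Omega_z\cdot(x-x_z)+\Phi_z\}.$$

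This process is stationary, centered, and bounded by $\frac12C_d(\int S_1)^{1/2}$ for a suitable $C_d$. Its spectral density is the convolution of $S_*$ with a probability density on the ball of radius $1/r$. That density is continuous and at most $S_1$, and for all large $r$ its integral is at least $\frac34\int S_1$.

Repeat the construction independently with the remaining spectral density, and continue indefinitely. The bounds halve at each step, so $V=\sum V_i$ has the required spectrum and bound.

A shifted lattice with independent identically distributed marks is ergodic, with eigenvalues $(2\pi/r)\mathbb Z^d$. An ergodic system has countably many eigenvalues. A product of two ergodic systems is ergodic if they have no nonzero eigenvalue in common. At each step, therefore, all but countably many $r$ preserve joint ergodicity. Ergodicity of all the finite products implies that of the countable product. ∎

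**Proof of Lemma 2.2:** Let $\Lambda_1\ge a>0$. Fix $\varepsilon\in(0,1/2)$ and put $A=1/\varepsilon$. The assertions will be proved with $(1-\varepsilon)^5$ in place of $1-\varepsilon$, which suffices. The process will have the form $Z+D+V$. Here $Z$ carries most of the variance, $D$ is hard to estimate, and $V$ completes the covariance.

*Step 1: the smooth part.* Let $\varphi$ be an even probability density whose Fourier transform is smooth and compactly supported. For $\eta\in(0,1)$ put

$$Z=1+(1-\eta)^{1/2}(\varphi*\Lambda_1-1).$$

Then $Z\ge a$ and $EZ(0)=1$. By Jensen's inequality, $E[1/Z(0)]\le E[1/\Lambda_1(0)]$. The spectral density of $Z$ is $S-S_0$, where

$$S_0=\{1-(1-\eta)\hat\varphi^2\}S.$$

Choose $\eta$ so small and $\varphi$ so concentrated that $C_d(\int S_0)^{1/2}\le\varepsilon a/2$. These choices do not depend on $\mu$.

Put $\hat k^\circ=\mu S_0/(1+\mu S_0)$. The difference $\hat k_\mu-\hat k^\circ$ is bounded and vanishes outside a fixed ball. It tends to zero pointwise, because $\eta S\le S_0\le S$. Since $k_\mu(0)$ is bounded away from zero, it follows that $\int\hat k^\circ\sim\mu L_\mu$. It also follows that (2.3) holds for $\hat k^\circ$ if it holds for $\hat k_\mu$.

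Choose $B\ge1$ with $E\min\{Z(0),B\}\ge1-\varepsilon$. The two assertions of the lemma are proved together, using the following choices.

- Case I: $m\equiv1$ and $\chi=E[1/Z(0)]$.
- Case II, for localized $g$: $m=\min(Z,B)^{1/2}$ and $\chi=1$.

In both cases

$$m^2\le B,\qquad1-\varepsilon\le Em(0)^2\le1,\qquad E[m(0)^4/Z(0)]\le\chi,\qquad\chi\ge1.\tag{A.1}$$

*Step 2: a filter.* The function $F=\min(S_0,A/\mu)^{1/2}$ is Hölder of order $\alpha/2$, uniformly in $\mu$. It satisfies $\|F\|^2\le(1+A)L_\mu$. Put

$$p_1=4/\alpha,\qquad p_2=2+dp_1/2,\qquad p_3=1+2p_2/\alpha.$$

Define $\hat f$ by convolving $(F-\mu^{-p_2})_+1_{\{|\omega|\le\mu^{p_1}\}}$ with a fixed smooth even probability density, rescaled to have support of radius $\mu^{-p_3}$.

For large $\mu$, $F$ varies by at most $\mu^{-p_2}$ over that radius. Hence $0\le\hat f\le F$ everywhere, and $F-\hat f\le2\mu^{-p_2}$ for $|\omega|\le\mu^{p_1}-1$. With the tail bound on $S$, this gives

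$$0\le\hat f\le F,\qquad\|F-\hat f\|=O(\mu^{-2}),\qquad\|\nabla\hat f\|\le C\mu^{p_3}\|F\|.\tag{A.2}$$

The function $f$ is real and even. For some $p_4$ and every $j$,

$$|f(x)|+|\nabla f(x)|\le C_j\,\mu^{p_4}(1+|x|/\mu^{p_3})^{-j}.\tag{A.3}$$

*Step 3: the process.* Let $W$ be Gaussian white noise on $\mathbb R^d$. Partition $\mathbb R^d$ into a uniformly shifted grid of cubes $Q$, with centers $x_Q$ and side $\rho\in[\mu^{p_3+1},2\mu^{p_3+1}]$. Take $W$, the grid and $\Lambda_1$ independent. If $\Lambda_1$ is ergodic, choose $\rho$ as in Lemma A.1 so that the three are jointly ergodic; this is possible because $W$ is mixing. Define

$$G_Q(x)=\int_Qf(x-y)m(y)W(dy),\qquad e_Q(x)=\tau\,(1+|x-x_Q|/\rho)^{-d-1}.$$

Here $\tau>0$ is independent of $\mu$, and so small that $\sum_Qe_Q\le\varepsilon a/2$. Call $Q$ *good* if $|G_Q|\le e_Q$ everywhere, and put

$$D=\sum_QG_Q1_{\{Q\text{ good}\}}.$$

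Given $\Lambda_1$ and the grid, the summands are independent and symmetric. Thus $D$ is stationary, centered, uncorrelated with $Z$, and bounded by $\varepsilon a/2$. Averaging over the shift of the grid shows that its spectral density is

$$S_D(\omega)=\rho^{-d}E\big[|\hat G_Q(\omega)|^21_{\{Q\text{ good}\}}\big]\le\rho^{-d}E|\hat G_Q(\omega)|^2=\hat f(\omega)^2Em(0)^2\le S_0(\omega),$$

where $Q$ is now a fixed cube. The density $S_D$ is continuous, because $e_Q$ is integrable.

Lemma A.1 supplies an independent $V$ with spectral density $S_0-S_D$ and $|V|\le\varepsilon a/2$. Set $\Lambda^{(\mu)}=Z+D+V$. Then

$$\Lambda^{(\mu)}\ge(1-\varepsilon)Z,\tag{A.4}$$

and the spectral density of $\Lambda^{(\mu)}$ is exactly $S$. So $\Lambda^{(\mu)}\in\mathcal P(g)$, and it is ergodic if $\Lambda_1$ is.

*Step 4: a typical cube is good.* Condition on $\Lambda_1$ and the grid, and write $\|\cdot\|_*$ for the conditional root mean square. With $\gamma=\alpha/(2\alpha+2d)$,

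$$\|G_Q(x)\|_*+\mu^{-p_1}\|\nabla G_Q(x)\|_*\le C\mu^{-\gamma}e_Q(x)^2.\tag{A.5}$$

For $|x-x_Q|\le d^{1/2}\rho$, this follows from $\|f\|^2\le(1+A)L_\mu$, $\|\nabla f\|\le2\mu^{p_1}\|f\|$ and (1.4). For other $x$ it follows from (A.3) with $j$ large, since $\rho\ge\mu^{p_3+1}$.

Let $G$ be any smooth centered Gaussian field satisfying (A.5), and let $p>d$. Divide $\mathbb R^d$ into cells of side $\mu^{-p_1}$. On each cell, Sobolev's inequality bounds $\sup|G|^p$ by a constant times the average of $|G|^p+|\mu^{-p_1}\nabla G|^p$. Summing over the cells gives

$$E\sup_x\{|G(x)|/e_Q(x)\}^p\le C_p(\rho\mu^{p_1})^d\mu^{-\gamma p}.\tag{A.6}$$

This tends to zero if $p$ is large. The bound does not depend on the conditioning variables.

*Step 5: an information inequality.* Let $Q$ be the cube containing the origin. Define

$$\hat w=\frac{\hat f}{1+\chi\mu\hat f^2},\qquad v=mw1_Q,\qquad u=f*(mv),\qquad\zeta=\frac1{\|v\|}\int v\,dW.$$

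If $v=0$, the conditional bound below is interpreted as zero. Otherwise write $G_Q=G^\perp+\zeta u/\|v\|$. Let $\mathcal G$ be generated by $\Lambda_1$, $V$, the grid, and the component of $W$ orthogonal to $v$. Then $\zeta$ is standard normal and independent of $\mathcal G$. Both $G^\perp$ and the fields belonging to the other cubes are $\mathcal G$-measurable.

Choose a smooth probability density $q$, supported in some interval $[-t_0,t_0]$, such that $\int q'^2/q\le1+\varepsilon$ and $(1-\varepsilon)q$ lies below the standard normal density. A normal density multiplied by the square of a wide smooth cutoff, and renormalized, has these properties.

Given $\Lambda_1$ and the grid, the two terms of $G_Q$ are independent, so each satisfies (A.5). Consequently $t_0|u|/\|v\|\le e_Q/2$ for large $\mu$. By (A.6), the event $\mathcal E=\{|G^\perp|\le e_Q/2\text{ everywhere}\}$ has conditional probability $1-o(1)$, uniformly.

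On $\mathcal E$, the cube $Q$ is good whenever $|\zeta|\le t_0$. On that range $\Lambda^{(\mu)}$ is an affine function of $\zeta$ with slope $u/\|v\|$. By (A.4), the Fisher information about $\zeta$ in the restriction of $N$ to any ball is at most

$$\frac\mu{(1-\varepsilon)\|v\|^2}\int\frac{u^2}Z.$$

We use the van Trees inequality in the following form (Gill and Levit 1995). In a regular one-parameter model with Fisher information $\mathcal I$ and smooth compactly supported prior density $q$, the Bayes risk for an affine function with slope $s$ is at least $s^2/(\int q'^2/q+\int\mathcal Iq)$.

Apply this given $\mathcal G$, and let the ball increase to $\mathbb R^d$, using martingale convergence. On $\mathcal E$, the conditional Bayes risk under the normal law of $\zeta$ is then at least

$$(1-\varepsilon)^2\,\frac{u(0)^2}{\|v\|^2+\mu\int u^2/Z}.$$

This quantity depends only on $\Lambda_1$ and the grid. Revealing $\mathcal G$ cannot increase the Bayes risk, so the Cauchy–Schwarz inequality gives

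$$B_\mu(\Lambda^{(\mu)})\ge\{(1-\varepsilon)^2-o(1)\}\,\frac{\{Eu(0)\}^2}{E\|v\|^2+\mu E\int u^2/Z}.\tag{A.7}$$

*Step 6: evaluation.* Put

$$I=\int\hat f\hat w=\int\hat w^2(1+\chi\mu\hat f^2)=\int\frac{\hat f^2}{1+\chi\mu\hat f^2}.$$

We have $I\le L_\mu$. By (A.2), Step 1 and the definition of $F$,

$$I\ge\frac1\chi\int\frac{F^2}{1+\mu F^2}-O(\mu^{-2})\ge\frac{1-\varepsilon-o(1)}\chi L_\mu.\tag{A.8}$$

Decompose $u=m^2(f*w)+X-Y$, where

$$X=f*(m^2w)-m^2(f*w),\qquad Y=f*(m^2w1_{Q^c}).$$

Consider $Y$ first. We have $P(y\notin Q)\le d^{1/2}|y|/\rho$ and $|\nabla\hat w|\le|\nabla\hat f|$. So by (A.2),

$$E\|w1_{Q^c}\|^2\le d^{1/2}\rho^{-1}\|w\|\,\|\nabla\hat w\|=O(L_\mu/\mu).$$

Since $\mu\hat f^2\le A$, it follows that $\mu E\|Y\|^2=o(L_\mu)$. Since $\|f\|^2=O(L_\mu)$, it also follows that $E|Y(0)|=o(L_\mu)$.

In Case I, $X=0$. In Case II, let $\sigma$ be the spectral measure of the stationary process $m^2$. This is a finite measure that does not depend on $\mu$. The spectral representation gives

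$$E\|X\|^2=\int\sigma(d\xi)\int|\hat f(\cdot+\xi)-\hat f|^2\hat w^2.$$

Now $\mu F^2=\min\{\hat k^\circ/(1-\hat k^\circ),A\}$ is a Lipschitz function of $\hat k^\circ$, with constant $(1+A)^2$. Therefore

$$\mu|F(\cdot+\xi)-F|^2\le(1+A)^2|\hat k^\circ(\cdot+\xi)-\hat k^\circ|.$$

Also $\hat w^2\le\hat k^\circ/\mu$. Using (A.2) to replace $\hat f$ by $F$, we obtain

$$\mu E\|X\|^2\le\frac C\mu\|\hat k^\circ\|\int\|\hat k^\circ(\cdot+\xi)-\hat k^\circ\|\,\sigma(d\xi)+O(\mu^{-4}).$$

We have $\|\hat k^\circ\|^2\le\mu L_\mu$. So (2.3) and dominated convergence give $\mu E\|X\|^2=o(L_\mu)$.

Finally, (A.1) gives $E\|v\|^2\le\int\hat w^2$ and

$$\mu E\int\frac{m^4(f*w)^2}Z\le\chi\mu\int\hat f^2\hat w^2.$$

Since $Z\ge a$, the denominator in (A.7) is at most $I+o(L_\mu)$. In the numerator,

$$Eu(0)=I\,Em(0)^2-EY(0)\ge(1-\varepsilon)I-o(L_\mu).$$

Together with (A.8), this yields $\liminf B_\mu(\Lambda^{(\mu)})/L_\mu\ge(1-\varepsilon)^5/\chi$. ∎

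**Proof of Lemma 4.1:** We use the identity

$$E\int\Psi(0,y)\,dy=E\int\Psi(x,0)\,dx,\tag{A.9}$$

valid for a jointly stationary random kernel $\Psi$ that is nonnegative or integrable.

Let $J$ be the integral operator with the antisymmetric kernel

$$J(x,y)=\delta(x-y)\{b(x)-b(y)\}.$$

It is the commutator of multiplication by $b-\frac12$ and convolution with $\delta$. Since $|b-\frac12|\le\frac12$ and $|\hat\delta|\le2$, its norm is at most 2. This holds both on $L^2(\mathbb R^d)$ and, in mean square, on processes jointly stationary with $b$.

Write $M=\Lambda\,dx+\xi$. Given $\Lambda$ and $N'$, the noise $\xi$ is centered, with $\operatorname{cov}(\int f_1d\xi,\int f_2d\xi)=\nu^{-1}\int f_1f_2\Lambda$. Put

$$U=\Lambda-\delta*\Lambda,\qquad J_1(x,y)=J(x,y)-\int J(x,z)\delta(z-y)\,dz.$$

Then $\Lambda(0)-T_{\delta,s}=e-s\,t$, where

$$e=U(0)-\int\delta\,d\xi,\qquad t=(JU)(0)+\int J_1(0,y)\,\xi(dy).$$

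Note that $Ee^2=MSE_\nu(\delta)=EU(0)^2+\nu^{-1}\|\delta\|^2$.

By (A.9) and antisymmetry, $E[U(0)(JU)(0)]=0$. Hence, by (A.9) again,

$$E[et]=-\frac1\nu E\int\delta(y)J_1(0,y)\Lambda(y)\,dy=-\frac1\nu E\Big[\Lambda(0)\int\delta(x)J_1(x,0)\,dx\Big].$$

Antisymmetry also gives $\iint\delta(x)J(x,z)\delta(z)\,dx\,dz=0$. Therefore

$$E[et]=\frac1\nu\int\delta(x)^2E[\Lambda(0)\{b(0)-b(x)\}]\,dx.$$

Since $|J(x,0)|\le|\delta(x)|$, we have $\|J_1(\cdot,0)\|\le3\|\delta\|$. One more use of (A.9) gives

$$Et^2\le4EU(0)^2+9\nu^{-1}\|\delta\|^2\le9MSE_\nu(\delta).$$

Expanding $E(e-st)^2$ completes the proof. ∎

**Proof of Lemma 2.3:** Write $\kappa=\kappa(g)$ and $Z=\varphi*\Lambda$. The quantity $E\{Z(0)-\Lambda(0)\}^2$ depends only on $g$ and $\varphi$. Choose $\varphi$ so that it is at most $\kappa^2/4$. Then $E|Z(0)-1|\ge\kappa/2$ throughout $\mathcal P(g)$.

We first show that, for every $r>0$,

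$$\gamma_r:=\inf_{\Lambda\in\mathcal P(g)}\ \inf_{|x|\ge r}E\{\beta(Z(0))-\beta(Z(x))\}^2>0.\tag{A.10}$$

Suppose not, and take $\Lambda_n$ and $x_n$ along which the expectation tends to zero. The variables $Z_n(0)$ have bounded second moments, and $\beta$ is strictly increasing. So $Z_n(x_n)-Z_n(0)\to0$ in probability, and hence in $L^1$. By stationarity, for each fixed $\ell$,

$$E\Big|Z_n(0)-\frac1\ell\sum_{j=0}^{\ell-1}Z_n(jx_n)\Big|\to0.$$

The covariance of $Z_n$ is the fixed function $c*\varphi*\varphi$, which vanishes at infinity. Since $|x_n|\ge r$, the variance of the average in this display tends to zero as $\ell\to\infty$, uniformly in $n$. Thus $E|Z_n(0)-1|\to0$. This contradiction proves (A.10).

Let $Z'=\mu^{-1/2}\varphi*N'$, so that $E\{Z'(x)-Z(x)\}^2=\mu^{-1/2}\|\varphi\|^2$. By stationarity and the Lipschitz property of $\beta$,

$$
\begin{aligned}
E[\Lambda(0)\{b(0)-b(x)\}]&=E[Z(0)\{\beta(Z'(0))-\beta(Z'(x))\}]\\
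&=E[Z(0)\{\beta(Z(0))-\beta(Z(x))\}]+O(\mu^{-1/4}),
\end{aligned}
$$

uniformly in $x$ and $\Lambda$. The average of the main term at $x$ and $-x$ is

$$\tfrac12E[\{Z(0)-Z(x)\}\{\beta(Z(0))-\beta(Z(x))\}]\ge\tfrac12E\{\beta(Z(0))-\beta(Z(x))\}^2.$$

Since $\delta^2$ is even, it follows that throughout $\mathcal P(g)$

$$\int\delta(x)^2E[\Lambda(0)\{b(0)-b(x)\}]\,dx\ge\frac{\gamma_r}2\int_{|x|>r}\delta^2-C\mu^{-1/4}\|\delta\|^2.\tag{A.11}$$

Because $g$ is not localized, there are $r,\eta>0$ and a sequence $\mu\to\infty$ along which $\int_{|x|>r}k_\mu^2\ge\eta\mu L_\mu$. As in Section 1, choose $\delta$ with $0\le\hat\delta\le2$ and $\|\delta-k_\mu\|\le1/\mu$. Then (1.3) and (1.4) give

$$MSE_\nu(\delta)\sim L_\mu,\qquad\|\delta\|^2=O(\mu L_\mu),\qquad\int_{|x|>r}\delta^2\ge\{\eta-o(1)\}\mu L_\mu.$$

Substitute (A.11) into Lemma 4.1, with $s=\gamma_r\eta/18$. Along the sequence,

$$\sup_{\Lambda\in\mathcal P(g)}E[T_{\delta,s}-\Lambda(0)]^2\le\Big\{1-\frac{\gamma_r^2\eta^2}{36}+o(1)\Big\}L_\mu.\qquad∎$$
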